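# A Planted-Clique Barrier to Optimal Logarithmic Regret for Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—For bandits with knapsacks (BwK) with $d$ resources and deterministic costs, Ren, Liu and Shroff gave two logarithmic-regret algorithms. One enumerates extreme points. The other runs in polynomial time, with a regret bound about $d$ times larger. Assuming the planted clique conjecture, we show that polynomial time must cost a power of $d$ in regret on some instances, although the benchmark is a linear program. For each small $\gamma>0$ we construct explicit instances with smallest gap $\Theta(\Delta)$ and a horizon $T$ polynomial in $d$. We compare *reliable* learners, which keep their regret below $T^{3/4}$ when the rewards are replaced by others with gap at least $\Delta^2$. The best regret of a reliable learner on these instances is $\Theta(\log T/\Delta)$. Under the conjecture, every reliable polynomial-time learner has regret at least $d^{1/14-2\gamma}\log T/\Delta$. One such learner attains $O(d^{1/14}/\Delta)$.**

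***Index Terms*—bandits with knapsacks, regret lower bounds, computational complexity, planted clique**

## I. INTRODUCTION

### A. Background

In the BwK model [3], a learner pulls arms that give random rewards and consume limited resources, until one resource is exhausted. Deterministic costs form the most benign case. Only the rewards have to be learned, and once they are known, a linear program gives a nearly optimal plan.

Ren, Liu and Shroff [18] proposed the algorithm BNPA for this case, with a regret bound of the form $O(n\log T/\Delta)$ for $n$ arms. Its index is not linear, and they knew no faster way to maximize it than to list all extreme points of the program. Their variant BNPA-v2 has a linear index and runs in polynomial time, but its bound is about $d$ times larger. Their simulations also show a loss that grows with $d$.

This paper asks whether such a trade-off belongs to these two algorithms or to the problem itself. Can a polynomial-time learner always come within logarithmic factors of the best distribution-dependent regret? Under the planted clique conjecture, the answer at polynomial horizons is no.

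### B. Problem Formulation

**Notations.** We write $[m]=\{1,\dots,m\}$ and $(y)^+=\max\{y,0\}$. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\mathbf e_x=\mathbf 1_{\{x\}}$.

**Arms and resources.** We use the model of [18]. Arm $x$ gives independent, identically distributed rewards in $[0,1]$ with unknown mean $\mu_x$, independently of the other arms. Each pull consumes a fixed amount $\lambda_x(j)\in[0,1]$ of resource $j\in[d]$, whose budget is $b(j)T$. The last resource is time, with budget $T$. A dummy arm consumes only time and gives no reward. The game ends with the first pull after which some budget is reached, and that pull is rewarded. The learner is given the costs, which only strengthens our lower bounds.

**Regrets.** Omitting the dummy arm, let
$$\mathcal D=\Big\{\mathbf s\ge0:\ \sum_x s(x)\lambda_x(j)\le b(j)\ \ \forall j\in[d]\Big\},\qquad \mu(\mathbf s)=\sum_x s(x)\mu_x,$$
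and let $\mu^*=\max_{\mathcal D}\mu(\mathbf s)$. The gap of an extreme point $\mathbf s$ is $\mu^*-\mu(\mathbf s)$. If $N_x$ is the final number of pulls of arm $x$, put
$$\mathcal R=T\mu^*-\sum_x\mu_xN_x,\qquad R(\mu)=\mathbb E\,\mathcal R .$$
Up to an additive 1, $R(\mu)$ is the regret bounded in [18]. All pulls but the last respect the budgets, so $\mathcal R\ge-1$.

**Additional assumptions.** As in the Lai–Robbins bound [14], a lower bound at one instance must exclude learners that simply guess it. Given the costs, the budgets and a parameter $\Delta$, call a learner *reliable* if $R(\mu)\le T^{3/4}$ for all Bernoulli rewards under which one extreme point is optimal and all others have gap at least $\Delta^2$.

A randomized learner is *polynomial-time* if its total running time is polynomial in $T$ and the length of its input.

### C. Main Results

For each rational $\gamma\in(0,1/28)$ we construct instances with $n+2$ arms, $d=4n+1$ resources, a horizon polynomial in $d$, and an explicit reward vector $\mu^\circ$. The optimal extreme point is unique, and the smallest gap lies in $[\Delta,2\Delta]$. For large $d$, the least regret at $\mu^\circ$ among reliable learners satisfies the following bounds.

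| Computation | Lower bound | Upper bound |
|---|---|---|
| Unrestricted (Theorem 4) | $\Omega(\log T/\Delta)$ | $O(\log T/\Delta)$ |
| Polynomial time (Theorem 5) | $d^{1/14-2\gamma}\log T/\Delta$ | $O(d^{1/14}/\Delta)$ |

Only the polynomial-time lower bound uses the planted clique conjecture. On these instances, the factor $n$ in $O(n\log T/\Delta)$ can therefore be removed by exhaustive search. In polynomial time it can be lowered to $n^{1/14}$, but under the conjecture not below order $n^{1/14-2\gamma}$.

### D. Related Works

Distribution-free bounds for BwK were proved in [1], [3]. Logarithmic bounds for deterministic costs appear in [9], [18]. For random costs, [19] gives logarithmic bounds for best-arm-optimal instances together with $\Omega(\sqrt T)$ lower bounds, and [16] gives logarithmic bounds under non-degeneracy. None of these separates efficient from inefficient learners. To our knowledge, no such separation was known for deterministic costs.

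The closest computational questions arise in two neighboring models. The authors of [20] identify the optimum of a linear program with an unknown objective, using an algorithm that enumerates extreme points. Their lower bounds are statistical. The authors of [8] compute asymptotically optimal exploration rates in polynomial time for many combinatorial semi-bandits. Our barrier concerns polynomial horizons, so it does not conflict with asymptotic results.

Planted clique was used to bound regret from below in online local learning [2], where the offline problem is itself hard. Computational hardness is also known for specially designed reward classes [6] and for robust bandits with adversarial outcomes [13]. Here the arms are stochastic and independent, their means are unrestricted, and all the structure lies in the known costs.

We borrow several techniques. Reductions from planted clique to statistical problems were developed in [4], [10], [17], and the sampling step of our reduction is a rejection kernel in the sense of [5]. Our learner verifies a candidate optimum, as in [12], using quadratic tests [11] and a scan over subsets [7]. Our contribution is a small system of knapsack constraints for which verification is statistically cheap but computationally hard, even with adaptive sampling.

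## II. PRELIMINARIES

In the planted clique problem, the input is a graph on $[m]$. Under the null hypothesis, each edge is present independently with probability $1/2$. Under the alternative, all edges inside a uniformly random $k$-subset are then added. The *error* of a test is the sum of its two error probabilities. We need only a weak form of the standard conjecture (see [5]).

**Planted clique conjecture.** *Fix $\gamma\in(0,1/2)$ and let $k=\lfloor m^{1/2-\gamma}\rfloor$. No randomized polynomial-time test has error tending to $0$ along an infinite sequence of values of $m$.*

The first lemma is the usual change of measure. Early termination is covered by padding the run with dummy pulls. Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(y,z)\le (y-z)^2/(z(1-z))$.

**Lemma 1** ([15, Lemma 15.1 and Theorem 14.2]). *For any learner, Bernoulli reward vectors $\mu,\mu'$, and event $E$ determined by the run,*
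$$\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)\ge\tfrac12\exp\Big(-\sum_x\mathbb E_\mu[N_x]\,\mathrm{kl}(\mu_x,\mu'_x)\Big).$$

The second is a standard type of bound for estimating a squared norm. It is proved in the appendix.

**Lemma 2.** *Take $K$ distributions on $[0,1]$ with means $p+\nu_1,\dots,p+\nu_K$. From each, independently draw two batches of $N$ samples, with empirical means $\hat\mu_i'$ and $\hat\mu_i''$. Let $Z=\sum_i(\hat\mu_i'-p)(\hat\mu_i''-p)$. For every $L>0$, with probability at least $1-4e^{-L}$,*
$$\big|Z-\|\nu\|_2^2\big|\le\tfrac12\|\nu\|_2^2+\sqrt{L(K+2L)}/N .$$

## III. INSTANCES, ALGORITHMS AND REGRET BOUNDS

**Notations.** Fix a rational $\gamma\in(0,1/28)$ and integers $a\ge4$ and $c\ge5a$. All statements below are for sufficiently large $m$, and implicit constants may depend on $\gamma,a,c$. Put
$$k=\lfloor m^{1/2-\gamma}\rfloor,\quad \rho=k/m,\quad q=\lceil m^{1/3}\rceil,\quad n=q\tbinom m2,\quad J=\lceil\log_2m\rceil,$$
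$$\Delta=m^{-a},\qquad T=m^{c},\qquad p=\tfrac12-\Delta .$$
We will use
$$n=\Theta(m^{7/3}),\qquad n\le T^{7/60},\qquad \Delta\ge T^{-1/5},\qquad n\Delta/\rho^2\to0. \tag{1}$$

Let $X$ be the set of $n$ edges of the multigraph on $[m]$ with $q$ parallel edges between each pair of vertices. For $V\subseteq[m]$, let $X(V)$ be the set of edges with both ends in $V$. For $u\in\mathbb R^X$, let $\bar u$ be the average of all coordinates, and let $\bar u_i$ be the average over the edges at vertex $i$. Thus $\sum_i\bar u_i=m\bar u$.

**Instances.** Let $\mathcal F$ consist of the following $4n$ linear forms on $\mathbb R^X$:
$$\begin{aligned}
&\text{type 1:}&&u_x &&(x\in X),\\
&\text{type 2:}&&\frac{\bar u-u_x}{2\rho^2} &&(x\in X),\\
&\text{type 3:}&&\frac{u_x-\bar u}{8\rho}-\frac{\bar u_i-\bar u}{2\rho^2} &&(x\in X,\ i\text{ an end of }x).
\end{aligned}$$
All coefficients have absolute value at most $\rho^{-2}$. Forms of types 2 and 3 vanish on constant vectors.

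The arms are the edges in $X$, a reference arm $0$, and the dummy arm. Besides time, each $f\in\mathcal F$ is a resource with budget $T/2$ and costs
$$\lambda_0(f)=\tfrac12,\qquad \lambda_x(f)=\tfrac12+n\Delta f(\mathbf e_x)\quad(x\in X).$$
By (1), these costs lie in $[1/4,3/4]$. The rewards under $\mu^\circ$ are Bernoulli, with
$$\mu^\circ_0=\tfrac12,\qquad \mu^\circ_x=p\quad(x\in X).$$

Write $\mathbf s=(s_0,u)$ with $u\in\mathbb R^X$, and define the rescaled idle time $h$ by
$$s_0+\|u\|_1+2n\Delta h=1. \tag{2}$$
Substituting the costs shows that $\mathbf s\in\mathcal D$ exactly when
$$s_0\ge0,\qquad u\ge0,\qquad h\ge 0,\qquad f(u)\le h\quad\forall f\in\mathcal F. \tag{3}$$

**Lemma 3.** *Under $\mu^\circ$, the unique optimal extreme point is $\mathbf e_0$, and the smallest gap of another extreme point lies in $[\Delta,2\Delta]$. If $U=(N_x)_{x\in X}$, every run satisfies*
$$\mathcal R\ge\Delta\|U\|_1\qquad\text{and}\qquad \mathcal R+1\ge n\Delta\max_{x}U_x. \tag{4}$$

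**Basic idea.** A reliable learner must rule out that some mixture of edge arms beats arm $0$. By (4), pulling one edge arm $N$ times costs about as much as pulling all of them $N$ times. This removes the benefit of adaptivity: a regret budget is a cap on the number of samples from each arm.

Types 2 and 3 allow a plan to favor a dense subgraph on $k$ vertices. The learner must therefore detect a perturbation of the rewards on an unknown $k$-set. Below a certain cap, this is as hard as planted clique.

The main difficulty is to show that exhaustive search succeeds with a much smaller cap. Our $O(n)$ constraints also admit many plans that are not concentrated on $k$ vertices, and the learner must exclude all of them. We show that, after subtracting a constant vector, the weights of any feasible plan are $O(hk/\ell)$ outside a suitable set of $\ell$ vertices, for every $\ell$. A profitable perturbation must then have large Euclidean norm, either on a set of at most $m^{2/3}$ vertices or on the whole graph. A scan finds the first kind, and one global test finds the second.

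**Algorithm.** For nonempty $V\subseteq[m]$, put
$$L_V=\log\Big(mT\tbinom m{|V|}\Big),\qquad \tau_V=\sqrt{L_V\big(|X(V)|+2L_V\big)}\,/\,N .$$

---

**Algorithm 1** Scan and Commit (SAC), with a sample size $N$ and a family $\mathcal V$ of vertex sets.

1. Pull each edge arm $2N$ times and arm $0$ $2nN$ times. Let $T_1=4nN$.
2. Let $\hat\mu_0$ be the empirical mean of arm $0$, and $\hat\mu_X$ that of all edge pulls. For $V\in\mathcal V$, let $Z_V$ be the statistic of Lemma 2 on the arms in $X(V)$.
3. If $\hat\mu_0\ge p+\Delta/2$, $|\hat\mu_X-p|\le\Delta/8$, and $Z_V\le\tau_V$ for all $V\in\mathcal V$, go to Line 6.
4. Pull each non-dummy arm $N'=\lceil T^{3/5}\rceil$ more times. Let $T_2$ be the number of pulls so far.
5. Find $\hat{\mathbf s}\in\mathcal D$ that is optimal for the empirical means of Line 4. Pull each arm $x$ exactly $\lfloor(T-3T_2)\hat s(x)\rfloor$ times.
6. Pull arm $0$ until the game ends.

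---

**Theorem 4.** *On the instances above, the following hold.*

*(a) Let $\mathcal V$ contain all nonempty subsets of $[m]$, and let $N=\lceil16\log T/(n\Delta^2)\rceil$. Then SAC has regret at most $T^{3/4}$ for all reward distributions on $[0,1]$, and $R(\mu^\circ)\le65\log T/\Delta$.*

*(b) Every reliable learner has $R(\mu^\circ)\ge\log T/(2000\Delta)$.*

This version of SAC examines $2^m-1$ sets. The next theorem shows what is lost without such a search.

**Theorem 5.** *On the same instances, the following hold.*

*(a) Let $\mathcal V=\{[m]\}$ and $N=\lceil m^{1/6}/(n\Delta^2)\rceil$. Then SAC is polynomial-time, has regret at most $T^{3/4}$ for all reward distributions on $[0,1]$, and has $R(\mu^\circ)\le5d^{1/14}/\Delta$.*

*(b) Assume the planted clique conjecture. For every polynomial-time learner and all sufficiently large $m$ at which it is reliable,*
$$R(\mu^\circ)\ge d^{1/14-2\gamma}\,\frac{\log T}{\Delta}.$$

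**Remark.** *i)* Reliability follows from a distribution-free bound $\tilde O(\sqrt{nT})$. For large enough $c$, it also follows from any bound that is a fixed polynomial in $n$, $d$, $\log T$ and the inverse smallest gap. The bounds stated in [18], with their parameter $\epsilon$ set to $0$, have this form.

*ii)* SAC is tuned to $\mu^\circ$. The lower bounds allow the same tuning, so the difficulty is in verifying that arm $0$ is optimal. They also hold against the true optimal policy, which earns exactly $T\mu^*=T/2$ under $\mu^\circ$.

*iii)* The optimum under $\mu^\circ$ is degenerate, since one arm exhausts all resources at once. The simulations in [18] have the same feature.

*iv)* Theorem 5(b) compares efficient learners with the best achievable regret. It does not say that the particular bound of BNPA is unattainable in polynomial time, or that the full factor $d$ of BNPA-v2 is needed. It allows arbitrarily large polynomial horizons, but makes no claim as $T\to\infty$ on a fixed instance.

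## IV. CONCLUSION

Under the planted clique conjecture, a trade-off between running time and distribution-dependent regret is inherent in BwK with known deterministic costs. On our instances, at polynomial horizons, reliable polynomial-time learners lose a factor between $\Omega(d^{1/14-2\gamma})$ and $O(d^{1/14})$. The largest possible exponent over all instances remains open.

## APPENDIX

### A. Proof of Lemma 2

Let $\xi_i'$ and $\xi_i''$ be the errors of the two empirical means. By Hoeffding's lemma, each satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2\sigma^2/2}$ with $\sigma^2=1/(4N)$. We have
$$Z-\|\nu\|_2^2=\sum_i\nu_i(\xi_i'+\xi_i'')+\sum_i\xi_i'\xi_i''.$$
Except with probability $2e^{-L}$, the first sum has absolute value at most
$$2\sigma\|\nu\|_2\sqrt L\le\tfrac12\|\nu\|_2^2+2\sigma^2L.$$

For the second sum, let $g$ be an independent standard Gaussian. If $\theta^2\sigma^4\le1/2$, then
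$$\mathbb Ee^{\theta\xi'\xi''}\le\mathbb Ee^{\theta^2\sigma^2(\xi'')^2/2}=\mathbb Ee^{\theta\sigma g\xi''}\le\mathbb Ee^{\theta^2\sigma^4g^2/2}=(1-\theta^2\sigma^4)^{-1/2}\le e^{\theta^2\sigma^4}.$$
Apply Markov's inequality with $\theta\sigma^2=\pm\sqrt{L/(K+2L)}$. Except with probability $2e^{-L}$, the second sum has absolute value at most $2\sigma^2\sqrt{L(K+2L)}$. Adding the two bounds proves the lemma. $\square$

### B. Proof of Lemma 3

Arm $0$ has the largest mean and $\mathbf e_0$ is feasible, so $\mathbf e_0$ is the unique optimum. A feasible point with $0<s_0<1$ is a proper convex combination of $\mathbf e_0$ and the feasible point $(0,u/(1-s_0))$. Hence all other extreme points lie on the face $s_0=0$, where the value is at most $\frac12-\Delta$. This face contains $u=\mathbf 1_X/(n+2n\Delta)$, whose value is $p/(1+2\Delta)\ge\frac12-2\Delta$. So some extreme point of the face has gap at most $2\Delta$.

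If a run has $t\le T$ non-dummy pulls, then $\mathcal R=(T-t)/2+\Delta\|U\|_1$. Its consumption of the type 1 resource of $x$ is $t/2+n\Delta U_x$, which is at most $T/2+1$. These two facts give (4). $\square$

### C. Proof of Theorem 4

For any reward vector, define $\nu\in\mathbb R^X$ by $\nu_x=\mu_x-p$. Let $\nu_V$ be its restriction to $X(V)$.

**Step 1** gives conditions under which arm $0$ is optimal.

**Lemma 6.** *Suppose that $\mu_0\ge p$, that $|\bar\nu|\le\Delta/4$, and that one of the following holds:*
$$\|\nu\|_2^2\le\frac{n\Delta^2}{32\rho^2}, \tag{5}$$
$$\frac{\|\nu_V\|_2^2}{|V|}\le\frac{n\Delta^2}{1024J^2\rho^2k}\quad\text{for all nonempty }V\subseteq[m]. \tag{6}$$
*Then $\mu^*=\mu_0$.*

*Proof of Lemma 6.* Let $\mathbf s=(s_0,u)\in\mathcal D$. If $h=0$, then $\mathbf s=\mathbf e_0$. Otherwise put $z=u/h$. By (2) and $\mu_0\ge p\ge1/4$,
$$\mu_0-\mu(\mathbf s)=(\mu_0-p)\|u\|_1+2n\Delta\mu_0h-\nu\cdot u\ \ge\ h\,(n\Delta/2-\nu\cdot z).$$
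Write $z=\alpha\mathbf 1_X+w$ with $\alpha=\min_xz_x$. By (3), $f(z)\le1$ for all $f\in\mathcal F$. Type 1 gives $0\le\alpha\le1$ and $0\le w\le1$. Hence $\nu\cdot\alpha\mathbf 1_X\le n\Delta/4$, and it suffices to prove $\nu\cdot w\le n\Delta/4$.

Type 2, at a minimizing coordinate, gives $\bar w\le2\rho^2$. Thus $\|w\|_2^2\le\|w\|_1\le2n\rho^2$. Under (5), the Cauchy–Schwarz inequality finishes the proof.

Now assume (6). For each end $i$ of $x$, type 3 gives
$$w_x\le\bar w+8\rho+\frac4\rho(\bar w_i-\bar w)\le8\rho+\frac{4\bar w_i}\rho .$$
Order the vertices by decreasing $\bar w_i$. The vertex of rank $\ell$ has $\bar w_i\le m\bar w/\ell\le2m\rho^2/\ell$. So every edge at this vertex has
$$w_x\le 8k/m+8k/\ell\le16k/\ell .$$

For $0\le j\le J$, let $V_j$ consist of the first $\min\{2^j,m\}$ vertices. The sets $X_j=X(V_j)\setminus X(V_{j-1})$, $j\in[J]$, partition $X$. Each edge of $X_j$ has an end of rank greater than $|V_j|/2$. Therefore
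$$\sum_{x\in X_j}w_x^2\le\frac{32k}{|V_j|}\|w\|_1\le\frac{64kn\rho^2}{|V_j|}.$$
Applying Cauchy–Schwarz on each $X_j$ and then (6),
$$\nu\cdot w\le8\rho\sqrt{kn}\sum_{j=1}^J\frac{\|\nu_{V_j}\|_2}{\sqrt{|V_j|}}\le\frac{n\Delta}4.\qquad\square$$

**Step 2** defines a good event. Steps 2 to 4 apply to both versions of SAC. Both have $N\ge16\log T/(n\Delta^2)$, and by (1) both have $T_1\le\sqrt T$ and $T_2=O(T^{43/60})$. In particular, no resource runs out in Lines 1 to 4.

Let $\mathcal E$ be the event that $\hat\mu_0$ and $\hat\mu_X$ are within $\Delta/8$ of their expectations, and that
$$\big|Z_V-\|\nu_V\|_2^2\big|\le\tfrac12\|\nu_V\|_2^2+\tau_V\qquad\forall V\in\mathcal V.$$
By Hoeffding's inequality, each of the first two conditions fails with probability at most $2e^{-nN\Delta^2/16}\le2/T$. Since $\sum_{V\ne\emptyset}e^{-L_V}=1/T$, Lemma 2 gives $\mathbb P(\mathcal E^c)\le8/T$. Thus $\mathcal E^c$ contributes at most $8$ to the regret.

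On $\mathcal E$, passing the test in Line 3 implies
$$\mu_0\ge p,\qquad|\bar\nu|\le\Delta/4,\qquad\|\nu_V\|_2^2\le4\tau_V\quad\forall V\in\mathcal V. \tag{7}$$

**Step 3** bounds the regret at $\mu^\circ$. Here $\nu=0$, so on $\mathcal E$ the test passes and $U=2N\mathbf 1_X$. After $t\ge T_1$ pulls, each resource in $\mathcal F$ has consumption at most $t/2+2nN\Delta$. The game therefore lasts at least $T-4nN\Delta$ pulls. The formula for $\mathcal R$ in Appendix B gives
$$R(\mu^\circ)\le4nN\Delta+8. \tag{8}$$

**Step 4** bounds the regret for arbitrary rewards, provided that (7) implies $\mu^*=\mu_0$.

If $\mathcal E$ holds and the test passes, Line 6 pulls the optimal arm $0$ at least $T-2T_1$ times. Then $\mathcal R\le2T_1$.

Suppose the test fails. Except with probability $2(n+1)/T^2$, all estimates in Line 4 have error at most $\sqrt{\log T/N'}$. Since $\|\mathbf s\|_1\le1$ on $\mathcal D$, we then have $\mu(\hat{\mathbf s})\ge\mu^*-2\sqrt{\log T/N'}$. Line 5 is completed, because it ends before time $T$ with consumption at most $T_2+(T-3T_2)/2<T/2$. Hence
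$$\mathcal R\le3T_2+(n+1)+2T\sqrt{\log T/N'}=o(T^{3/4}).$$
Altogether, $R(\mu)\le T^{3/4}$.

**Step 5** proves part (a). We have $L_V=O(|V|\log m)$, $L_{[m]}=O(\log m)$ and $|X(V)|\le q|V|^2$. Therefore
$$\tau_V=O\big(\sqrt{q|V|^3\log m}\,/N\big),\qquad\tau_{[m]}=O\big(m\sqrt{q\log m}\,/N\big). \tag{9}$$
By (7), $\|\nu_V\|_2^2\le4\min\{\tau_V,\tau_{[m]}\}$. Since $\min\{\sqrt{|V|},m/|V|\}\le m^{1/3}$,
$$\frac{\|\nu_V\|_2^2}{|V|}=O\Big(\frac{m^{1/3}\sqrt{q\log m}}N\Big)=O(\sqrt m\,n\Delta^2).$$
As $\rho^2k\le m^{-1/2-3\gamma}$, condition (6) holds for large $m$. Lemma 6 and Step 4 give the bound $T^{3/4}$, and (8) gives $R(\mu^\circ)\le65\log T/\Delta$.

**Step 6** describes the alternative rewards used in both lower bounds.

**Lemma 7.** *Let $A\subseteq X$ be nonempty, with $f(\mathbf 1_A)\le1/2$ for all forms $f$ of types 2 and 3. Take Bernoulli rewards with $\mu_0=1/2$, $\mu_x=r$ on $A$, and $\mu_x\le1/2$ on $X\setminus A$. Suppose that*
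$$v:=\frac{r|A|}{|A|+2n\Delta}\ge\frac12+\Delta .$$
*Then every reliable learner satisfies $\mathbb P_\mu(\|U\|_1\le\Delta T)\le4T^{-1/20}$.*

*Proof of Lemma 7.* The point $\mathbf s^A=(0,\mathbf 1_A/(|A|+2n\Delta))$ satisfies (3) and has value $v$. For any $\mathbf s\in\mathcal D$, (2) and the identity $(r-v)|A|=2n\Delta v$ give
$$v-\mu(\mathbf s)=(v-\tfrac12)s_0+\sum_{x\in X\setminus A}(v-\mu_x)u_x+(r-v)\sum_{x\in A}(h-u_x).$$
All coefficients are at least $\Delta$, and $u_x\le h$. Hence
$$v-\mu(\mathbf s)\ge\Delta D,\qquad\text{where }D=s_0+\|u-h\mathbf 1_A\|_1 .$$
So $\mathbf s^A$ is the unique optimum.

Let $\mathbf s$ be an extreme point with gap below $\Delta^2$, so that $D<\Delta$. By (2), $1\le D+h(|A|+2n\Delta)$, which gives $h\ge1/(4n)$. By (1), $D<\rho^2h/2$. It follows that $u_x>0$ on $A$, that $u_x<h$ off $A$, and that
$$f(u)\le h/2+D/\rho^2<h$$
for all forms of types 2 and 3. Every constraint of (3) that is tight at $\mathbf s$ is therefore tight at $\mathbf s^A$. An extreme point is determined by its tight constraints, so $\mathbf s=\mathbf s^A$.

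Thus all other extreme points have gap at least $\Delta^2$, and reliability gives $\mathbb E\mathcal R\le T^{3/4}$. If $\|U\|_1\le\Delta T$, then $\sum_x\mu_xN_x\le T/2+\Delta T/2$, so $\mathcal R\ge\Delta T/2$. By Markov's inequality for $\mathcal R+1\ge0$, this has probability at most $2(T^{3/4}+1)/(\Delta T)\le4T^{-1/20}$. $\square$

**Step 7** proves part (b). We may assume $R(\mu^\circ)\le\log T/\Delta$. Let $E=\{\|U\|_1\le\Delta T\}$. By (4) and (1),
$$\mathbb P_{\mu^\circ}(E^c)\le\frac{\log T}{\Delta^3T}\le T^{-1/20}.$$
Let $\mu'$ give mean $1/2$ to arm $0$ and mean $r=\frac12+3\Delta$ to every edge arm. Since $r/(1+2\Delta)\ge\frac12+\Delta$, Lemma 7 applies with $A=X$ and gives $\mathbb P_{\mu'}(E)\le4T^{-1/20}$.

We have $\mathrm{kl}(p,r)\le80\Delta^2$, so Lemma 1 yields
$$80\Delta^2\,\mathbb E_{\mu^\circ}\|U\|_1\ge\tfrac1{20}\log T-\log10 .$$
Together with (4), this proves part (b). $\square$

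### D. Proof of Theorem 5

**Step 1** proves part (a). This version of SAC computes one statistic $Z_V$ and solves at most one linear program, so it is polynomial-time. By (7) and (9),
$$\|\nu\|_2^2=O(m\sqrt{\log m}\;n\Delta^2).$$
Since $\rho^{-2}\ge m^{1+2\gamma}$, condition (5) holds for large $m$. Lemma 6 and Step 4 of Appendix C give the bound $T^{3/4}$. Finally, (8) and $d\ge m^{7/3}$ give $R(\mu^\circ)\le5d^{1/14}/\Delta$.

**Step 2** begins the proof of part (b) by comparing two laws for the rewards of $q$ parallel edges. Put
$$\delta=8\Delta/\rho^2,\qquad M=\big\lfloor1/(\sqrt q\,\delta^2J^2)\big\rfloor .$$
Then $\delta\le m^{-2}$, and
$$nM\le\Delta^{-3}\le\Delta T,\qquad n\Delta M=\Theta\Big(\frac{m^{1/6-4\gamma}}{\Delta\log^2m}\Big). \tag{10}$$

Let $P$ be the law of a $q\times M$ array of independent Bernoulli$(p)$ variables. Under $Q$, each row independently receives a uniform sign $\zeta$, and its entries are then independent Bernoulli$(p+\zeta\delta)$ variables. Let $\Lambda=Q/P$ be the likelihood ratio.

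**Lemma 8.** *$\eta:=\mathbb E_P(\Lambda-2)^+\le4m^{-3}$.*

*Proof of Lemma 8.* The likelihood ratio of Bernoulli$(p+\zeta\delta)$ to Bernoulli$(p)$ is $1+\zeta\delta\chi(y)$, where $\chi(y)=(y-p)/(p(1-p))$. Under Bernoulli$(p)$, we have $\mathbb E\chi=0$, $\beta:=\mathbb E\chi^2\le5$ and $|\chi|\le3$.

Let $\ell=3J$, let $\zeta_1,\dots,\zeta_\ell$ be independent uniform signs, and put $W=\sum_{i<j}\zeta_i\zeta_j$. The likelihood ratio $\Lambda_1$ of one row satisfies
$$\mathbb E_P\Lambda_1^\ell=\mathbb E_\zeta\Big[\Big(\mathbb E_y\prod_{j=1}^\ell\big(1+\zeta_j\delta\chi(y)\big)\Big)^M\Big].$$
The inner expectation is positive. Expanding the product shows that it equals $1+\beta\delta^2W+O(\ell^3\delta^3)$. Therefore
$$\mathbb E_P\Lambda_1^\ell\le e^{O(M\ell^3\delta^3)}\,\mathbb Ee^{\beta M\delta^2W}.$$
Here $|\beta M\delta^2W|\le1$, $\mathbb EW=0$ and $\mathbb EW^2\le\ell^2$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the last expectation is at most $\exp(25M^2\delta^4\ell^2)$. The rows are independent, so
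$$\mathbb E_P\Lambda^\ell\le\exp\big(O(qM\ell^3\delta^3)+25qM^2\delta^4\ell^2\big)=\exp\big(O(\sqrt q\,\delta J)+O(J^{-2})\big)\le2 .$$
The lemma follows from $(\Lambda-2)^+\le2^{1-\ell}\Lambda^\ell$. $\square$

**Step 3** turns one bit of the input graph into one array. Draw $Y\sim P$, and then draw a bit $I$ that equals $1$ with probability $\min\{\Lambda(Y),2\}/2$. Let $K_i$ be the law of $Y$ given $I=i$. Then $\mathbb P(I=1)=(1-\eta)/2$, and
$$P=\tfrac{1+\eta}2K_0+\tfrac{1-\eta}2K_1,\qquad K_1=\frac{\min\{Q,2P\}}{1-\eta}.$$
Both $K_1$ and $Q$ dominate the measure $\min\{Q,2P\}$, which has mass $1-\eta$. Hence, in total variation,
$$d_{\rm TV}\big(\tfrac12K_0+\tfrac12K_1,\,P\big)\le\eta,\qquad d_{\rm TV}(K_1,Q)\le\eta. \tag{11}$$

To sample from $K_i$, draw up to $m$ independent copies of $(Y,I)$ and return the first $Y$ with $I=i$. This fails with probability at most $(2/3)^m$, in which case we return any array. The ratio $\Lambda(Y)$ is a product of $q$ explicit rational numbers of polynomial bit length. Rounding each coin's bias to $m$ binary digits adds only exponentially small error. So the sampler runs in polynomial time.

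**Step 4** builds a test. Suppose that part (b) fails. Then some polynomial-time learner is reliable and has
$$R(\mu^\circ)<d^{1/14-2\gamma}\frac{\log T}\Delta=O\Big(\frac{m^{1/6-14\gamma/3}\log m}\Delta\Big) \tag{12}$$
for infinitely many $m$. We work along these values of $m$.

Given a graph on $[m]$, independently draw an array for each pair of vertices. Use $K_1$ if the pair is adjacent and $K_0$ otherwise. The $q$ rows serve as the first $M$ rewards of the $q$ edge arms joining that pair.

Simulate the learner with these rewards, using fair coins for arm $0$. Answer "planted" as soon as it requests an $(M+1)$-th pull of an edge arm. Answer "null" if the game ends first. Since $T=m^c$, this test runs in time polynomial in $m$.

**Step 5** bounds the error under the null hypothesis. The adjacency bits are independent and fair. By (11), the joint law of the arrays is within $m^2\eta+o(1)=o(1)$ of the law of the first $M$ rewards under $\mu^\circ$. By (4), (10) and (12), the test answers "planted" with probability at most
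$$\mathbb P_{\mu^\circ}\big(\max_xU_x>M\big)+o(1)\le\frac{R(\mu^\circ)+1}{n\Delta M}+o(1)=O(m^{-2\gamma/3}\log^3m)+o(1),$$
which tends to $0$.

**Step 6** bounds the error when a clique is planted on a set $S$. Condition on $S$. By (11), the arrays are within $o(1)$ of the first $M$ rewards of the following random instance. Each arm in $X(S)$ independently has mean $p+\delta$ or $p-\delta$, with equal probability. All other edge arms have mean $p$, and $\mu_0=1/2$.

Let $A$ be the set of arms with mean $p+\delta$, and let $u=\mathbf 1_A$. For $i\in S$, the number of edges of $A$ at $i$ is Binomial$(q(k-1),1/2)$. With probability $1-ke^{-\Omega(qk)}=1-o(1)$, all these numbers are at least $qk/4$. Fix such an outcome. Then
$$\bar u_i\ge\rho/4\quad(i\in S),\qquad \rho^2/4\le\bar u\le\rho^2 .$$

We check the hypotheses of Lemma 7. Each type 2 form is at most $\bar u/(2\rho^2)\le1/2$. Each type 3 form is at most
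$$\frac1{8\rho}\Big(u_x-\frac{4\bar u_i}\rho\Big)+\frac{\bar u}{2\rho^2}\le\frac12,$$
because $u_x=1$ implies $i\in S$. Finally, $2n\Delta/|A|\le8\Delta/\rho^2=\delta$ and $\Delta\le\delta/8$, so
$$v\ge\frac{p+\delta}{1+\delta}\ge\frac{1/2+7\delta/8}{1+\delta}\ge\frac12+\frac\delta8\ge\frac12+\Delta .$$
By (10), the event $\max_xU_x\le M$ implies $\|U\|_1\le\Delta T$. Lemma 7 bounds its probability by $4T^{-1/20}$. So the test answers "null" with probability $o(1)$.

By Steps 5 and 6, a polynomial-time test has error tending to $0$ along an infinite sequence of values of $m$. This contradicts the planted clique conjecture and proves part (b). $\square$
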